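# The Best Sparse Approximation of a Factor Model in AUC and the Price of Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical approximation can be scored by the area under the ROC curve (AUC) of the optimal detector that separates it from the true distribution. For equally correlated variables, $1-\mathrm{AUC}$ of the Chow–Liu tree is known to be exponentially small in the dimension $n$. We ask whether this is caused by the sparse graph or by the covariance selection rule that fits its parameters.

We answer this for models with $r$ pervasive latent factors and sparse noise. Over all Gaussian models with at most $kn$ edges beyond those of the noise, where $k=o(n)$, the largest value of $1-\mathrm{AUC}$ has order $((k+1)/n)^{r/2}$. We find the exact constant. It is attained by joining all nodes to $k$ hubs that form a D-optimal design for the factors. Covariance selection, on the best graph for it, attains this optimum asymptotically if and only if the edge budget $kn$ grows faster than $n^{3/2}$. For correlation coefficient $\rho$, the best tree has $1-\mathrm{AUC}\sim 2/(\pi\sqrt{\rho n})$.

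## I. Introduction

Sensors that share a few common influences have a dense inverse covariance matrix. To make inference cheap, one replaces their distribution by a model on a sparse graph. The parameters are usually fitted by Dempster's covariance selection [1], and trees are usually chosen by the Chow–Liu algorithm [2]. Both minimize the Kullback–Leibler (KL) divergence.

Khajavi and Kuh [3] proposed to judge such a model by how well it can be told apart from the truth, so that a small AUC means a good model. For the Toeplitz matrix with constant correlation, they found that $1-\mathrm{AUC}$ decays exponentially for the Chow–Liu star and chain. In [4] they showed that stars and chains of order proportional to $n$ keep the AUC away from one. Both papers evaluate models fitted by covariance selection.

Other work shows that the fitting criterion matters. For the same Toeplitz matrix, Margossian and Saul [5] showed that the mean-field model has reverse KL divergence $o(n)$ although its variances are wrong. Together with the bounds of [3], this already gives a model with subexponential decay. Boix-Adserà, Bresler and Koehler [6] showed that the Chow–Liu algorithm can fail for a local loss under misspecification. In KL divergence, Jog and Loh [7] bounded the cost of a missing edge, Liu and Willsky [8] fitted trees with added hubs, and spectral sparsifiers are analyzed in [9]. To our knowledge, the best AUC available under an edge budget has not been determined for these models, even in order of magnitude.

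We therefore ask: *"how small can the AUC be with a given number of edges, and when does covariance selection achieve it?"*

We work in the latent variable graphical model of Chandrasekaran, Parrilo and Willsky [10], with observed vector $X$ and $r$ factors $Z$. Our main result is
$$\sup\,(1-\mathrm{AUC})=(\gamma_r+o(1))\max_{|S|=k}e^{-\mathrm I(Z;X\mid X_S)},$$
where $\gamma_r$ is an explicit constant and $\mathrm I$ is mutual information. The supremum is over all graphs with at most $kn$ additional edges and all parameter values. Most of the work is in the converse, which assumes nothing about the degrees, treewidth or condition number of the competing model. We then show that covariance selection loses a factor $e^{\Theta(n/k^2)}$ when $1\le k=O(\sqrt n)$, and loses nothing asymptotically when $k/\sqrt n\to\infty$.

Section II sets up the problem. Section III constructs the hub model and computes its AUC. Section IV proves that it is optimal and compares it with covariance selection. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

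## II. Detection Problem Framework

Let $\mathcal V=\{1,\dots,n\}$. For a matrix $M$, we write $M_A$ for the rows in $A$, $M_{AB}$ for a block, and $M_{AA}^{-1}$ for the inverse of a block. The operator and Frobenius norms are $\|M\|$ and $\|M\|_F$. Matrix error terms are measured in operator norm. Eigenvalues and singular values are listed in decreasing order.

### A. Detection problem and covariance selection

The true distribution is $\mathcal N(0,\Sigma)$. A model is $\mathcal N(0,K^{-1})$ with $K\succ0$, and its graph joins $i\ne j$ when $K_{ij}\neq0$. Let $L_0$ and $L_1$ be the log-likelihood ratio of the model to the truth, evaluated at independent samples from the truth and from the model, respectively. The AUC is $\Pr(L_1>L_0)$, with ties counted as one half. We write
$$\delta(K)=1-\mathrm{AUC}.$$

**Definition 1. Correlation approximation matrix [3].** The correlation approximation matrix (CAM) is $\Delta=\Sigma K$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n>0$. Its dissimilarity parameters are $\alpha_i=\alpha(\lambda_i)$, where $\alpha(\lambda)=\lambda+\lambda^{-1}-2$. ∎

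We use two results of [3]. For $t$ near zero, and with $\mathcal D$ the KL divergence in either direction,
$$\mathrm E\,e^{t(L_1-L_0)}=\prod_i\big(1-\alpha_i(t+t^2)\big)^{-1/2},\qquad \delta(K)\ge e^{-1-\mathcal D}.\tag{1}$$

**Theorem 1. Covariance selection [1].** *For every graph there is a unique $\hat K\succ0$, supported on the diagonal and the edges, whose inverse agrees with $\Sigma$ on the diagonal and the edges. It minimizes $\mathcal D(\text{truth}\,\|\,\text{model})$ among the models on that graph.* ∎

**Remark:** For this model, $\operatorname{tr}\Delta=n$.

### B. Factor model

Fix $r\ge1$ and $b\ge1$. For each $n$, let
$$X=UZ+\xi,\qquad \Sigma=UU^\top+\Omega^{-1},$$
where $Z\sim\mathcal N(0,I_r)$ and $\xi\sim\mathcal N(0,\Omega^{-1})$ are independent. Let $\mathcal G_0$ be the graph of $\Omega$. We make two assumptions.

- **A1:** We have $b^{-1}I\preceq\Omega\preceq bI$. The degrees of $\mathcal G_0$ and the norms of the rows of $U$ are at most $b$.
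- **A2:** For each $\epsilon\in(0,1]$ there is $a_\epsilon>0$ such that, for large $n$, $\|(\Omega U)_Ax\|^2\ge a_\epsilon n\|x\|^2$ for all $x\in\mathbb R^r$ and all $A$ with $|A|\ge\epsilon n$.

Assumption A2 says that every positive fraction of the nodes is coupled to all the factors. It holds, for example, if the empirical distribution of the rows of $\Omega U$ converges to a law that gives no mass to hyperplanes through the origin.

**Definition 2. Edge budget.** For an integer $k\ge0$, let $\mathcal K_k$ be the set of models with at most $kn$ edges outside $\mathcal G_0$, and let $\delta_k^*=\sup_{K\in\mathcal K_k}\delta(K)$. Let $\hat\delta_k$ be the largest $\delta(\hat K)$ that covariance selection gives on a graph with at most $kn$ edges outside $\mathcal G_0$. ∎

For independent noise, $\mathcal G_0$ is empty and the budget counts every edge.

Throughout, $k=k(n)=o(n)$, and
$$p=(k+1)/n.$$
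Statements hold for large $n$. The positive constants $c,C$ depend only on $r,b,a_1$ and may change from line to line.

By A1 and A2, both $U^\top U$ and $U^\top\Omega U$ lie between $cnI$ and $CnI$. Also $\|U_A\|\le b\sqrt{|A|}$. Hence there is a constant $\eta>0$ such that, for unit $x$,
$$\|U_Tx\|^2\ge cn\quad\text{and}\quad x^\top U_T^\top(\Omega U)_Tx\ge cn\qquad\text{whenever }|T^c|\le\eta n.\tag{2}$$

### C. Information carried by a set of nodes

For $S\subseteq\mathcal V$, let
$$J_S=\operatorname{Cov}(Z\mid X_S)^{-1}=I+U_S^\top\big((\Omega^{-1})_{SS}\big)^{-1}U_S .$$
Put $T=S^c$. Regressing $\xi_T$ on $\xi_S$ gives
$$X_T=\tilde UZ+BX_S+\zeta,\qquad B=-\Omega_{TT}^{-1}\Omega_{TS},\qquad \tilde U=U_T-BU_S,\tag{3}$$
where $\zeta\sim\mathcal N(0,\Omega_{TT}^{-1})$ is independent of $(Z,X_S)$ and $\|B\|\le b^2$. Therefore
$$J_{\mathcal V}-J_S=\tilde U^\top\Omega_{TT}\tilde U=(\Omega U)_T^\top\,\Omega_{TT}^{-1}\,(\Omega U)_T.\tag{4}$$

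**Definition 3. D-optimal set.** Let $d_k=\max_{|S|=k}\det J_S$. As in Bayesian experimental design [11], a maximizer is called D-optimal. Define
$$\beta_k=\gamma_r\sqrt{\frac{d_k}{\det J_{\mathcal V}}}=\gamma_r\max_{|S|=k}e^{-\mathrm I(Z;X\mid X_S)},\qquad \gamma_r=\frac1\pi\int_0^{\pi/2}(2\sin\theta)^r\,d\theta .$$
In particular, $\gamma_1=2/\pi$ and $\gamma_2=1$. ∎

We have $I+b^{-1}U_S^\top U_S\preceq J_S\preceq(1+b^3|S|)I$. By the Cauchy–Binet formula, every set $T$ as in (2) contains $r$ rows of $U$ whose determinant is bounded away from zero. Their Gram matrix is then at least $cI$. Choosing $\lfloor k/r\rfloor$ disjoint groups of this kind gives
$$d_k\asymp(k+1)^r,\qquad \beta_k\asymp p^{r/2}.\tag{5}$$
Comparing determinant and norm, every D-optimal set satisfies $J_S\succeq c(k+1)I$.

## III. The Hub Model and Its AUC

### A. A real integral for the AUC

We first replace the complex integral of [3] by one with a positive integrand. The method is standard in the analysis of fading channels [12]. It uses Craig's formula [13] for the Gaussian tail:
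$$Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta,\qquad x\ge0 .$$

**Lemma 2.** *For all positive definite $\Sigma$ and $K$,*
$$\delta(K)=\frac1\pi\int_0^{\pi/2}\prod_{i=1}^n\Big(1+\frac{\alpha_i}{4\sin^2\theta}\Big)^{-1/2}d\theta.\tag{6}$$

*Proof:* Let $g_0,\dots,g_n$ be independent standard normal variables, and let $\chi=\sum_{i\ge1}\alpha_ig_i^2$. The variable $\chi/2+\sqrt\chi\,g_0$ has moment generating function $\mathrm E\,e^{\chi(t+t^2)/2}$, which is the one in (1). Thus $\delta(K)=\mathrm E\,Q(\sqrt\chi/2)$. Insert Craig's formula and take the expectation inside the integral. ∎

### B. The hub model

**Definition 4. Hub model.** In the hub model $K^S$, the vector $X_S$ has its true distribution. The remaining nodes $T=S^c$ are generated as
$$X_T=\mathrm E[X_T\mid X_S]+\zeta,\qquad\zeta\sim\mathcal N(0,\Omega_{TT}^{-1}),$$
where the conditional mean is the true one and $\zeta$ is independent of $X_S$. ∎

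This model estimates the factors from the hubs and ignores the estimation error. Covariance selection adds that error to the noise, and so disturbs many eigenvalues of the CAM. A similar distinction exists between inducing point approximations with and without a diagonal correction [14].

**Proposition 3.** *If $|S|=k$, then $K^S\in\mathcal K_k$. The eigenvalues of its CAM are the eigenvalues $\mu_1,\dots,\mu_r$ of $J_S^{-1}J_{\mathcal V}$, together with $n-r$ ones. If $S$ is D-optimal, then $\delta(K^S)\sim\beta_k$.*

*Proof:* The $TT$ block of $K^S$ is $\Omega_{TT}$, so every edge outside $\mathcal G_0$ meets $S$.

In the coordinates $(X_S,\,X_T-\mathrm E[X_T\mid X_S])$, both covariance matrices are block diagonal, and their first blocks agree. By (3), the second blocks are $\Omega_{TT}^{-1}+\tilde UJ_S^{-1}\tilde U^\top$ for the truth and $\Omega_{TT}^{-1}$ for the model. Apart from ones, the CAM therefore has the eigenvalues of $I+J_S^{-1}\tilde U^\top\Omega_{TT}\tilde U$. By (4), this matrix is $J_S^{-1}J_{\mathcal V}$.

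Since $\mu_r\ge c/p\to\infty$, dominated convergence in (6) gives $\delta(K^S)\sim\gamma_r(\mu_1\cdots\mu_r)^{-1/2}$. ∎

## IV. Sharp Bounds for the AUC

### A. The best model for an edge budget

For a model $K$, let $\mathcal G$ be the union of its graph and $\mathcal G_0$. We measure the CAM beyond its $r$ largest eigenvalues by
$$\Gamma=\Gamma(K)=\sum_{i>r}\log(1+\alpha_i/4).$$
We will use the elementary inequalities
$$1+\frac{\alpha(\lambda)}4\ge\frac{\max\{1,\lambda\}}4,\qquad \log\Big(1+\frac{\alpha(\lambda)}4\Big)\ge\frac{\min\{1,(\lambda-1)^2\}}9.\tag{7}$$

The converse has two steps. The first shows that a competitive model has bounded $\Gamma$. The second shows that such a model gains only from nodes adjacent to almost all others.

**Proposition 4.** *Every $K\in\mathcal K_k$ satisfies $\delta(K)\le C\beta_k(1+\Gamma)^re^{-\Gamma/2}$.*

*Proof:* See Appendix B. ∎

**Proposition 5.** *Consider a sequence of models $K\in\mathcal K_k$ with $\Gamma=O(1)$. Fix $\epsilon\in(0,1/4]$, and let $S$ be the set of nodes with degree at least $(1-\epsilon)n$ in $\mathcal G$. Then $\lambda_r\to\infty$, and*
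$$\lambda_1\cdots\lambda_r\ge(1-o(1))\frac{\det J_{\mathcal V}}{\det J_S},\qquad |S|\le(1+4\epsilon)k,\qquad \det J_S\le(1+C\epsilon)d_k .$$

*Proof:* See Appendix C. ∎

**Theorem 6. Optimal AUC.** *Under A1 and A2, for every $k=o(n)$,*
$$\delta_k^*=(1+o(1))\,\beta_k .$$
*The hub model on a D-optimal set attains this value. Moreover, uniformly over $K\in\mathcal K_k$,*
$$\delta(K)\le(1+o(1))\,\beta_k\,e^{-\Gamma(K)/4}.\tag{8}$$

*Proof:* By Proposition 3, it suffices to prove (8). Take any sequence of models, and pass to a subsequence on which $\Gamma$ tends to infinity or stays bounded. In the first case, Proposition 4 gives $\delta(K)e^{\Gamma/4}/\beta_k\to0$.

In the second case, bound the first $r$ factors in (6) by $2\sin\theta/\sqrt{\alpha_i}$, and the others by their values at $\theta=\pi/2$. Proposition 5 then gives
$$\delta(K)\le(\gamma_r+o(1))\sqrt{\frac{\det J_S}{\det J_{\mathcal V}}}\;e^{-\Gamma/2}.\tag{9}$$
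The right side is at most $(1+C\epsilon+o(1))\beta_ke^{-\Gamma/2}$, and $\epsilon$ is arbitrary. ∎

**Corollary 7. Hubs are necessary.** *Consider a sequence $K\in\mathcal K_k$. Fix $\epsilon$ and define $S$ as in Proposition 5.*

1. *If $\delta(K)\sim\delta_k^*$, then $|S|\le(1+4\epsilon)k$ and $\det J_S\ge(1-o(1))d_k$.*
2. *If $k$ is bounded and $S$ is empty, then $\delta(K)\le(1+o(1))\delta_0^*$. The added edges then give no asymptotic gain.*

*Proof:* In part 1, (8) forces $\Gamma\to0$, so Proposition 5 and (9) apply. In part 2, use (9) on subsequences where $\Gamma$ is bounded. Where $\Gamma\to\infty$, use (8) and $\beta_k\asymp\beta_0$. ∎

### B. The price of covariance selection

Sparsity forces the CAM far from the identity in the following sense.

**Lemma 8.** *Every $K\in\mathcal K_k$ satisfies $1+\sum_i|\lambda_i-1|\ge c/p$.*

*Proof:* See Appendix D. ∎

The hub model puts all of this deviation into $r$ eigenvalues. The trace constraint prevents covariance selection from doing so.

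**Theorem 9. Threshold for covariance selection.** *Let $k=o(n)$ and $w=n/(k+1)^2$. Under A1 and A2,*
$$cw-o(1)\le\log\frac{\delta_k^*}{\hat\delta_k}\le C(w+\sqrt w)+o(1).$$
*In particular, $\hat\delta_k\sim\delta_k^*$ if and only if $k/\sqrt n\to\infty$.*

*Proof:* Take covariance selection on any allowed graph, and put $x_i=\max\{1-\lambda_i,0\}\le1$. Since $\operatorname{tr}\Delta=n$, Lemma 8 gives
$$\sum_{i>r}x_i\ge\frac12\sum_i|\lambda_i-1|-r\ge\frac cp .$$
By (7) and the Cauchy–Schwarz inequality, $\Gamma\ge\frac19\sum_{i>r}x_i^2\ge c/(p^2n)=cw$. Theorem 6 now gives the lower bound. The upper bound is proved in Appendix E. ∎

The loss is also limited for an arbitrary covariance matrix.

**Proposition 10.** *Let $\Sigma\succ0$ be arbitrary. If $K$ is any model and $\hat K$ is the covariance selection on its graph, then*
$$\log\frac1{\delta(\hat K)}\le1+\frac{2}{\pi^2\,\delta(K)^2}.$$

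*Proof:* Using $\prod_i(1+y_i)\ge\sum_iy_i$ in (6) gives $\sum_i\alpha_i\le4/(\pi\delta(K))^2$. The two KL divergences between the truth and $K$ add up to $\frac12\sum_i\alpha_i$. Apply Theorem 1 and then (1). ∎

For $r=k=1$, Theorems 6 and 9 give $\delta(K^S)\asymp n^{-1/2}$ and $\log(1/\delta(\hat K))\ge cn$. The power $2$ in Proposition 10 is therefore optimal. One-factor models are, up to a constant in the exponent, the worst case for covariance selection.

## V. Examples

### A. Toeplitz example

Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $0<\rho<1$, as in [3], [4]. Here $r=1$ and $J_S=(1+(|S|-1)\rho)/(1-\rho)$. Over all models with at most $kn$ edges, Theorem 6 gives
$$\delta_k^*\sim\frac2\pi\sqrt{\frac{1+(k-1)\rho}{1+(n-1)\rho}}.$$
Thus order $n^2$ edges, shown in [4] to be sufficient for keeping the AUC away from one, are also necessary.

*1) Star approximation:* For $k=1$ the hub model is a tree. It is therefore asymptotically the best tree model, with $\delta\sim2/(\pi\sqrt{\rho n})$. It has $X_j=\rho X_1+\zeta_j$ with $\operatorname{Var}\zeta_j=1-\rho$. The Chow–Liu star has the same graph and regression coefficient, but uses $\operatorname{Var}\zeta_j=1-\rho^2$.

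For $\rho=0.9$ and $n=1000$, the hub model has $\delta\approx0.021$. For the Chow–Liu star, the bound $\delta\le\frac2\pi\alpha_1^{-1/2}e^{-\Gamma/2}$ from (6) gives $\delta<10^{-23}$.

*2) Chain approximation:* The independent model is a special chain. By Corollary 7, no chain improves on it asymptotically. The best chain thus has $\delta\sim\frac2\pi\sqrt{(1-\rho)/(\rho n)}$, which is $\sqrt{1-\rho}$ times the value for the best star.

*3) Critical budget:* In this example the transition in Theorem 9 has an exact profile.

**Proposition 11.** *If $k/\sqrt n\to t\in(0,\infty)$, then*
$$\frac{\hat\delta_k}{\delta_k^*}\longrightarrow\int_0^{\pi/2}\sin\theta\,\exp\Big(-\frac1{8t^2\sin^2\theta}\Big)d\theta .$$

*Proof:* Let $v=\rho/(1+(k-1)\rho)$. Covariance selection on the graph with $k$ hubs multiplies the noise variance of the hub model by $1+v$. The nonunit eigenvalues of its CAM are $\mu_1/(1+v)$ and $n-k-1$ copies of $1/(1+v)$. Since $nv^2\to t^{-2}$, formula (6) shows that this graph attains the stated limit.

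Now take covariance selection on any sequence of allowed graphs. By (8), we may assume $\Gamma=O(1)$. Proposition 5 with $\epsilon\downarrow0$ gives $\lambda_1\ge(1-o(1))\sqrt n/t$. With $x_i$ as in the proof of Theorem 9, the trace constraint gives $\sum_{i\ge2}x_i\ge\lambda_1-1$.

Fix $y>0$. By (7), only $O(1)$ of the $x_i$ exceed $y$. The others therefore have $\sum x_i^2\ge t^{-2}-o(1)$. Since $\alpha_i\ge x_i^2$, each of them satisfies
$$\log\Big(1+\frac{\alpha_i}{4\sin^2\theta}\Big)\ge\frac{x_i^2}{4\sin^2\theta+y^2}.$$
Insert these bounds in (6), bound the first factor by $2\sin\theta/\sqrt{\alpha_1}$, and let $n\to\infty$ and then $y\downarrow0$. ∎

### B. Two-factor examples

Place the sensors on a circle, with $\Omega=I$ and with row $j$ of $U$ equal to $(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$. Then $J_{\mathcal V}=(1+n/2)I$ and $\det J_S\le(1+k/2)^2$. For $k\ge2$, hubs spaced evenly over a half circle attain this bound asymptotically. Hence $\delta_k^*\sim(k+2)/n$.

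**Remark:** Assumption A2 cannot be replaced by its case $\epsilon=1$. Let $\Omega=I$, and let half of the rows of $U$ be $(1,0)$ and the other half $(0,1)$. One star on each half uses fewer than $n$ edges and gives $\delta\sim\sqrt2\,\beta_1$.

## VI. Conclusion

We determined the best AUC that a sparse Gaussian model can achieve against a factor model, including the constant, for every budget of $kn=o(n^2)$ edges. Sparsity forces the AUC to one, but only at a polynomial rate. The rate is set by the information about the factors that the best $k$ nodes leave out. The exponential rate of Chow–Liu trees in these models comes from moment matching, whose cost disappears only beyond $n^{3/2}$ edges. The optimal hub model gives up matching the marginal variances. The constant without A2, and the case of a growing number of factors, remain open.

## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, 1972.

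[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, 1968.

[3] N. Tafaghodi Khajavi and A. Kuh, "The quality of the covariance selection through detection problem and AUC bounds," arXiv:1605.05776. Journal version in *APSIPA Trans. Signal Inf. Process.*, 2018.

[4] N. Tafaghodi Khajavi and A. Kuh, "The goodness of covariance selection problem from AUC bounds," arXiv:1608.07015.

[5] C. C. Margossian and L. K. Saul, "The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference," *UAI*, 2023.

[6] E. Boix-Adserà, G. Bresler and F. Koehler, "Chow-Liu++: optimal prediction-centric learning of tree Ising models," *FOCS*, 2021.

[7] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," arXiv:1501.02320.

[8] Y. Liu and A. S. Willsky, "Learning Gaussian graphical models with observed or latent FVSs," *NIPS*, 2013.

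[9] I. Echave-Sustaeta Rodríguez, A. Abiad and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154.

[10] V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, 2012.

[11] K. Chaloner and I. Verdinelli, "Bayesian experimental design: a review," *Statist. Sci.*, 1995.

[12] M. K. Simon and M.-S. Alouini, *Digital Communication over Fading Channels*, Wiley, 2000.

[13] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," *MILCOM*, 1991.

[14] J. Quiñonero-Candela and C. E. Rasmussen, "A unifying view of sparse approximate Gaussian process regression," *JMLR*, 2005.

[15] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, 2009.

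## Appendix A: A Decomposition of the Model

Let $K\in\mathcal K_k$ and $E=K-\Omega$. Call an ordered pair of nodes *linked* if they are equal or adjacent in $\mathcal G$. The number $m$ of linked pairs satisfies $m\le2bpn^2$, and $E$ vanishes on all other pairs.

Let $\mathcal I$ be a set of indices with $\lambda_i>1$. Split the spectral decomposition as
$$\Sigma^{1/2}K\Sigma^{1/2}-I=L'+F',$$
where $L'$ contains the terms indexed by $\mathcal I$. Put
$$L=\Sigma^{-1/2}L'\Sigma^{-1/2},\qquad F=E-L .$$
Then $L\succeq0$ has rank $|\mathcal I|$, and $L_{ij}=-F_{ij}$ on unlinked pairs.

We have $K-L=\Sigma^{-1/2}(I+F')\Sigma^{-1/2}$. Moreover, $\Sigma^{-1}\preceq\Omega\preceq bI$, the matrix $\Omega-\Sigma^{-1}$ has rank at most $r$, and $\|\Sigma^{-1/2}U\|\le1$. It follows that
$$\max\{\|F\|_F,\ \|(K-L)U\|_F\}\le b\big(\sqrt r+\|F'\|_F\big).\tag{10}$$

The next lemma uses the standard bound of the rank by the trace and the Frobenius norm, as in [15].

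**Lemma 12.** *Let $R\ge1$ bound both $|\mathcal I|$ and $\|F\|_F^2$. Let $s$ be a positive integer with $s^2\ge2Rm$. Then fewer than $s$ nodes have $L_{ii}>2R/s$. If $T$ contains none of them, then $\|E_{TT}\|_F\le2Rn/s+\sqrt R$.*

*Proof:* Suppose there are $s$ such nodes. On them, the matrix with entries $L_{ij}/\sqrt{L_{ii}L_{jj}}$ is positive semidefinite, with trace $s$ and rank at most $R$. Its squared Frobenius norm is thus at least $s^2/R$. Linked pairs contribute at most $m\le s^2/(2R)$. Unlinked pairs contribute at most $\|F\|_F^2\,s^2/(4R^2)\le s^2/(4R)$. This is a contradiction.

The last claim follows from $\|L_{TT}\|_F\le\operatorname{tr}L_{TT}$. ∎

## Appendix B: Proof of Proposition 4

Take $\mathcal I=\{i:\lambda_i>2\}$. By (7) and (10), there is a positive integer $R\le C(1+\Gamma)$ that bounds $|\mathcal I|$, $\|F\|_F^2$ and $\|(K-L)U\|_F^2$.

Let $\Pi=\prod_{i\le r}\max\{1,\lambda_i\}$. By (6) and (7), $\delta(K)\le2^{r-1}\Pi^{-1/2}e^{-\Gamma/2}$. In view of (5), it suffices to prove
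$$\Pi\ge c\,(pR^2)^{-r}.\tag{11}$$
Since $\Pi\ge1$, we may assume that $pR^2$ is smaller than a suitable constant.

**Step 1: a sparse matrix with large minors.** Lemma 12 with $s=\lceil\eta n\rceil$ gives a set $T$ with $|T^c|\le\eta n$ and $\|E_{TT}\|_F\le CR$. Define
$$N=\begin{bmatrix}(KU)_T&E_{TT^c}\end{bmatrix},\qquad W=\begin{bmatrix}I_r\\-U_{T^c}\end{bmatrix}.$$
Then $NW=(\Omega U)_T+E_{TT}U_T$. For unit $x$, sparsity gives
$$|x^\top U_T^\top E_{TT}U_Tx|\le b^2\sqrt m\,\|E_{TT}\|_F\le Cn\sqrt{pR^2}.$$
With (2), this shows that $x^\top U_T^\top NWx\ge cn$. All singular values of $U_T^\top NW$ are then at least $cn$, so $|\det(U_T^\top NW)|\ge(cn)^r$.

Expand this determinant by applying the Cauchy–Binet formula twice. The $r\times r$ minors of $U_T$ and $W$ are at most $b^r$ in absolute value. A nonzero $r\times r$ minor of $N$ contains $r$ nonzero entries in distinct rows and columns, and their positions determine the minor. So there are at most $(rn+m)^r\le(Cpn^2)^r$ such minors.

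Let $\sigma_i$ be the singular values of $N$. The sum of the squared $r\times r$ minors of $N$ is the elementary symmetric polynomial $e_r=e_r(\sigma_1^2,\sigma_2^2,\dots)$. The Cauchy–Schwarz inequality gives $(cn)^{2r}\le(Cpn^2)^re_r$, that is,
$$e_r\ge c\,p^{-r}.\tag{12}$$

**Step 2: comparison with the CAM.** Let $M=[\,U\ \ I_{\mathcal VT^c}\,]$, so that $MM^\top\preceq b\Sigma$. We have $\|N-K_TM\|\le b$ and
$$K_TM=(K^{1/2})_T\cdot K^{1/2}\Sigma^{1/2}\cdot\Sigma^{-1/2}M .$$
The first factor has squared norm $\|K_{TT}\|\le CR$. The second has singular values $\sqrt{\lambda_j}$. The third has norm at most $\sqrt b$. Hence $\sigma_j^2\le CR\max\{1,\lambda_j\}$.

Next, $L_TM$ has rank at most $R$, and
$$N-L_TM=\begin{bmatrix}((K-L)U)_T&F_{TT^c}\end{bmatrix}.$$
By the Eckart–Young theorem, $\sum_{i>R}\sigma_i^2\le2R$. Therefore
$$e_r\le\prod_{j=1}^r\sum_{i\ge j}\sigma_i^2\le\prod_{j=1}^r(R\sigma_j^2+2R)\le(CR^2)^r\,\Pi .$$
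Together with (12), this proves (11). ∎

## Appendix C: Proof of Proposition 5

Here the $O$ and $o$ terms may depend on $\epsilon$ and on the bound for $\Gamma$.

Take $\mathcal I=\{i\le r:\lambda_i>1\}$. By (7), $\lambda_i\le4e^\Gamma$ for $i>r$, and then $\|F'\|_F=O(1)$. Thus $L$ has rank at most $r$, and both norms in (10) are $O(1)$.

**Step 1: removing $o(n)$ nodes.** Apply Lemma 12 with $R=O(1)$ and $s=\lceil p^{1/4}n\rceil$. Let $T$ consist of the nodes that have $L_{ii}\le2R/s$ and degree less than $p^{3/4}n$. Then
$$|T^c|=O(p^{1/4}n),\qquad T\subseteq S^c,\qquad \|U_{T^c}\|=o(\sqrt n),\qquad \|E_{TT}\|_F=O(p^{-1/4}).$$
Applying the Cauchy–Schwarz inequality in each row gives
$$\|E_{TT}U_T\|_F\le b\,(p^{3/4}n+1)^{1/2}\|E_{TT}\|_F=O(p^{1/8}\sqrt n).\tag{13}$$

**Step 2: the columns outside $S$ are small.** Let $\Psi=L_{TT}U_T$. From $F=K-\Omega-L$ we obtain
$$\Psi=(\Omega U)_T+E_{TT}U_T-((K-L)U)_T+F_{TT^c}U_{T^c}=(\Omega U)_T+o(\sqrt n).$$
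So $\|\Psi\|=O(\sqrt n)$. By A2,
$$\|\Psi_Ax\|\ge\tfrac12\sqrt{a_{\epsilon/2}\,n}\;\|x\|\qquad\text{for all }A\subseteq T\text{ with }|A|\ge\epsilon n/2.\tag{14}$$
In particular, $\Psi$ has rank $r$. Its columns lie in the column space of $L_T$, which has dimension at most $r$. They therefore span it, and each column of $L_T$ can be written as $L_{Tj}=\Psi z_j$.

A node $j\notin S$ is unlinked to at least $\epsilon n/2$ nodes of $T$. On those nodes, $L_{ij}=-F_{ij}$. By (14), $\|z_j\|=O(\|F_{Tj}\|/\sqrt n)$, so $\|L_{Tj}\|=O(\|F_{Tj}\|)$ uniformly in $j\notin S$. Summing squares over $j$ gives $\|E_{TS^c}\|_F=O(1)$. Hence
$$\|K_{TS^c}\|=O(1).\tag{15}$$

**Step 3: a test statistic.** Let $Y=U_T^\top(KX)_T\in\mathbb R^r$. Under the model, its covariance is $H=U_T^\top K_{TT}U_T$. By Step 1, $H=J_{\mathcal V}+o(n)$.

Under the truth, substitute (3) for $X_{S^c}$. Then $Y$ is the sum of $H'Z$, a linear function of $X_S$, and a linear function of $\zeta$, where
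$$H'=U_T^\top K_{TS^c}\tilde U .$$
The matrix $\tilde U$ differs by $o(\sqrt n)$ from $U_T$ padded with zero rows. By (15), $H'=H+o(n)$. The true covariance of $Y$ satisfies
$$\operatorname{Cov}(Y)\succeq\operatorname{Cov}(Y\mid X_S)\succeq H'J_S^{-1}H'^\top .$$

Apply the Courant–Fischer theorem to the ratio of true variance to model variance, restricted to linear functions of $Y$. For $i\le r$, it shows that $\lambda_i$ is at least the $i$th eigenvalue of
$$H^{-1/2}H'J_S^{-1}H'^\top H^{-1/2}.$$
This matrix has determinant $(1+o(1))\det J_{\mathcal V}/\det J_S$. Its least eigenvalue is at least $cn/(1+|S|)$, which tends to infinity. This proves both claims about the eigenvalues.

**Step 4: counting the hubs.** Let $h=|S|=o(n)$. At least $h((1-\epsilon)n-b-h)$ edges outside $\mathcal G_0$ join $S$ to $S^c$. So $h\le k/(1-2\epsilon)\le(1+4\epsilon)k$.

If $h\le k$, then $\det J_S\le d_k$, because $J_S$ increases with $S$.

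If $h>k$, let $\Omega'=((\Omega^{-1})_{SS})^{-1}$, whose eigenvalues lie in $[1/b,b]$. Let $A\subseteq S$ index the $h-k$ shortest rows of $\Omega'U_S$. Since $\|\Omega'U_S\|_F^2\le b^4h$, identity (4) applied to the vector $X_S$ gives
$$\|J_S-J_{S\setminus A}\|\le b\,\|(\Omega'U_S)_A\|_F^2\le b^5(h-k)\le C\epsilon k .$$
Both matrices have norm at most $C(k+1)$, so their determinants differ by at most $C\epsilon(k+1)^r$. By (5), $\det J_S\le(1+C\epsilon)d_k$. ∎

## Appendix D: Proof of Lemma 8

Let $\tau=1+\sum_i|\lambda_i-1|$. We may assume $\tau\le1/p$.

Split $E=K-\Omega$ into its positive and negative spectral parts, $E=E^+-E^-$. Since $K\succ0$, we have $E^-\preceq bI$. The nuclear norms of $K-\Sigma^{-1}$ and $\Omega-\Sigma^{-1}$ are at most $b\tau$ and $br$. Hence $\operatorname{tr}(E^++E^-)\le C\tau$.

By Markov's inequality, there is a set $T$ with $|T^c|\le\eta n$ such that each $i\in T$ is linked to at most $Cpn$ nodes and has $E^+_{ii}+E^-_{ii}\le C\tau/n$. Every entry of $E_{TT}$ is then at most $C\tau/n$ in absolute value. Row sums give $\|E_{TT}\|\le Cp\tau\le C$. Consequently $K_{TT}$, $E^+_{TT}$ and $E^-_{TT}$ all have norm at most $C$.

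Every $P\succeq0$ satisfies $\|P_T\|_F^2\le\|P_{TT}\|\operatorname{tr}P$. Applying this to $E^+$ and $E^-$ gives $\|E_T\|_F\le C\sqrt\tau$.

Let $u=Ux$ for a unit vector $x$. Then $u^\top Ku\le\lambda_1u^\top\Sigma^{-1}u\le\tau$. By (2),
$$\begin{aligned}cn&\le u_T^\top(Ku)_T-u_T^\top(Eu)_T\\&\le(u_T^\top K_{TT}u_T)^{1/2}(u^\top Ku)^{1/2}+b^2\sqrt m\,\|E_T\|_F\\&\le C\sqrt{n\tau}+Cn\sqrt{p\tau}.\end{aligned}$$
Since $p\ge1/n$, this gives $\tau\ge c/p$. ∎

## Appendix E: Proof of the Upper Bound in Theorem 9

Let $k_0$ be a large constant, fixed below. The KL divergence from the truth to the model $\Omega$ is at most $Cn$. By Theorem 1 and (1), covariance selection on $\mathcal G_0$ has $\delta\ge e^{-1-Cn}$. This settles the case $k<k_0$.

For $k\ge k_0$, let $S$ be D-optimal and $T=S^c$. Put $D=\tilde UJ_S^{-1}\tilde U^\top$. Let $D^\circ$ agree with $D$ on the diagonal and on the edges of $\mathcal G_0$, and vanish elsewhere.

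**Step 1: $D^\circ$ is small.** For $y>0$, choose a polynomial $q$ within $y$ of the function $1/x$ on $[1/b,b]$. The absolute row sums of $\Omega$ are at most $b(b+1)$. So the rows of $q(\Omega_{TT})\Omega_{TS}U_S$ have norm at most a constant $C_y$, and the rows of $BU_S$ have norm at most $C_y+yb^2\sqrt k$.

Since $y$ is arbitrary, the squared row norms of $BU_S$ are at most $\omega_kk$, for a bounded sequence $\omega_k\to0$ that depends only on $b$. Also $\|BU_S\|_F^2\le Ck$. The rows $\tilde u_j$ of $\tilde U$ therefore satisfy
$$\max_j\|\tilde u_j\|^2\le C(1+\omega_kk),\qquad\sum_j\|\tilde u_j\|^4\le C(n+\omega_kk^2).$$
From $J_S\succeq ckI$ we get $|D_{ij}|\le C\|\tilde u_i\|\|\tilde u_j\|/k$. As $\mathcal G_0$ has bounded degree,
$$\|D^\circ\|\le C(k^{-1}+\omega_k),\qquad\|D^\circ\|_F^2\le C(w+\omega_k)\le Cw+o(1).$$
The last inequality holds because $w\ge1/4$ unless $k>\sqrt n$. Fix $k_0$ so that $b\|D^\circ\|\le1/2$ for $k\ge k_0$.

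**Step 2: the fitted noise is close to the true noise.** Let $\hat\Omega$ be the covariance selection for $\Omega_{TT}^{-1}+D$ on the subgraph of $\mathcal G_0$ induced by $T$. In Definition 4, replace the noise precision $\Omega_{TT}$ by $\hat\Omega$. The resulting model $\hat K$ satisfies the conditions of Theorem 1 for the graph formed by $\mathcal G_0$ and all edges meeting $S$. It is thus the covariance selection on that graph. The same conditioning argument is used in [8].

Let $\nu_i$ be the eigenvalues of $\Omega_{TT}^{-1/2}\hat\Omega\,\Omega_{TT}^{-1/2}$. Let $s_i$ be the diagonal entries of $\Omega_{TT}^{1/2}D^\circ\Omega_{TT}^{1/2}$ in a corresponding orthonormal eigenbasis. Put $\kappa=\sum_i\alpha(\nu_i)$. Moment matching gives
$$\kappa=\operatorname{tr}\big[(\Omega_{TT}-\hat\Omega)(\hat\Omega^{-1}-\Omega_{TT}^{-1})\big]=\operatorname{tr}\big[(\Omega_{TT}-\hat\Omega)D^\circ\big]=\sum_i(1-\nu_i)s_i .$$
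By the Cauchy–Schwarz inequality, $\kappa\le\sum_i\nu_is_i^2$. Since $\nu_i\le2+\alpha(\nu_i)$ and $|s_i|\le1/2$, this gives $\kappa\le2\sum_is_i^2+\kappa/4$. Hence
$$\kappa\le Cw+o(1).\tag{16}$$

**Step 3: the AUC.** Apart from $k$ ones, the CAM of $\hat K$ has the eigenvalues $\ell_i$ of $\hat\Omega(\Omega_{TT}^{-1}+D)$. Since $D\succeq0$ has rank at most $r$, interlacing gives $\nu_i\le\ell_i\le\nu_{i-r}$ for $i>r$. By convexity of $\alpha$, we get $\sum_{i>r}\alpha(\ell_i)\le2\kappa$.

For $i\le r$, the ratio $\ell_i/\mu_i$ lies between the least and the greatest $\nu_j$. Because $(\log\nu)^2\le\alpha(\nu)$ and $\mu_i\ge1$, it follows that $\alpha(\ell_i)\le e^{\sqrt\kappa}\mu_i$. Formula (6) now gives
$$\delta(\hat K)\ge(1-o(1))\,\beta_k\,e^{-r\sqrt\kappa/2}\;\frac{\int_0^{\pi/2}\sin^r\theta\;e^{-\kappa/(4\sin^2\theta)}\,d\theta}{\int_0^{\pi/2}\sin^r\theta\,d\theta}.$$
Both factors in the upper integrand are nondecreasing in $\theta$. By Chebyshev's integral inequality and Craig's formula, the fraction is at least $2Q(\sqrt{\kappa/2})\ge e^{-C(\kappa+\sqrt\kappa)}$. Combining this with (16) and Theorem 6 completes the proof. ∎
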